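# On the Structure of the Behaviorally Correct Degrees of Inferability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracles can be ordered by the classes of recursive functions which they allow one to learn. We show that the orderings for explanatory ($EX$) and behaviorally correct ($BC$) inference are not isomorphic, and that an oracle can collapse the anomaly hierarchy of $BC$ without being omniscient. We also characterize the $BC$-degrees below $\mathbf{0}'$ and obtain a minimal $BC$-degree. This answers four questions of Kummer and Stephan.

## 1 Introduction

An inductive inference machine reads longer and longer initial segments of a recursive function and guesses programs for it. $EX$-inference demands that the guesses converge to a correct program. $BC$-inference demands only that almost all guesses are correct. Each criterion orders the oracles by their learning power and so defines a degree structure [7].

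In many respects the two structures are alike. They have the same trivial degree [7, 14]. Kummer and Stephan [10] showed that they agree on the r.e. oracles, and also when only finitely many queries are allowed. For $EX$ they established two principles which hold for every oracle $B$ that is not omniscient, that is, not strong enough to infer all recursive functions.

- Learning power bounds information content: $EX[A]\subseteq EX[B]$ implies $A'\le_T B'$.
- The classical hierarchies survive: relative to $B$, each additional anomaly increases the learning power.

A difference appears at the top. Only high oracles are omniscient for $EX$ [1], whereas some low oracle is omniscient for $BC$ [7]. This left open whether $BC$ simply behaves like $EX$ with a larger top degree. Kummer and Stephan [10, Section 13] asked:

1. whether the two degree structures are isomorphic;
2. whether the $BC^n$ hierarchy of Case and Smith [5] collapses only relative to omniscient oracles;
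3. whether the $BC$-degrees below $\mathbf{0}'$ have a recursion theoretic characterization, which they doubted;
4. whether there is a minimal $BC$-degree.

The study of oracles has since been carried to other learning models [2, 13, 16], but we know of no published answer to these questions.

Our main results are that both principles fail for $BC$. There is a non-omniscient $BC$-degree with continuum many predecessors. Hence the $BC$-degrees cannot even be embedded into the $EX$-degrees, and no weakening of the first principle to arithmetical or hyperarithmetical reducibility holds. There is also a non-omniscient oracle relative to which all the criteria $BC^n$ coincide. Both oracles come from one new method of forcing.

The last two questions have positive answers. Below $\mathbf{0}'$ the only difference between $EX$ and $BC$ is that the diagonally nonrecursive degrees become omniscient.

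## 2 Definitions and notation

**Notation 2.1** We follow [10, 15]. Sets are identified with elements of $2^\omega$. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$, and $[\alpha]=\{X\in2^\omega:\alpha\preceq X\}$. For $g\in 2^\omega$ let $g^{(m)}=(g\upharpoonright m)\cdot(1-g(m))$.

The finite function $\varphi_{e,s}$ is the part of $\varphi_e$ computed in $s$ steps. Its domain lies below $s$, and $\varphi_{e,\infty}=\varphi_e$. Two partial functions or strings *contradict* each other at $x$ if both are defined at $x$ and their values differ. $REC$ and $REC_{0,1}$ consist of the total and the total $0,1$-valued recursive functions. As in [4, 10], let
$$S_0=\{\varphi_e\in REC_{0,1}:1^e0\preceq\varphi_e\},\qquad S_1=\{\sigma0^\omega:\sigma\in\{0,1\}^*\}.$$

$K$ is the halting problem. $A$ is *high* if $K'\le_T A'$. $A$ is *DNR* if it computes a total function $u$ with $u(y)\ne\varphi_y(y)$ for all $y$. $X$ is *1-generic* if for every r.e. set $W$ of strings some $\alpha\preceq X$ either lies in $W$ or has no extension in $W$. It is *2-generic* if this holds for all $W$ r.e. in $K$.

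For $A\le_T K$ fix a recursive approximation $A_s$ and put
$$c_A(x)=\min\{s\ge x:A_s\upharpoonright x=A\upharpoonright x\},\qquad R_A=\{h\in REC:(\forall x)[h(x)\le c_A(x)]\}.$$

**Definition 2.2** A class $S\subseteq REC$ is in $BC^n[A]$ if there is a total $A$-recursive machine $M^A$ such that, for every $f\in S$ and almost all $l$, the function $\varphi_{M^A(f\upharpoonright l)}$ is undefined or wrong on at most $n$ arguments. The guessed programs have no oracle. We write $BC[A]$ for $BC^0[A]$. If in addition the guesses converge on each $f\in S$, then $S\in EX[A]$. A recursive oracle is omitted from the notation.

The *$BC$-degrees* are the collections $BC[A]$, ordered by inclusion. The degree of $A$ is *omniscient* if $REC\in BC[A]$. The $EX$-degrees are defined in the same way.

An infinite sequence of numbers may serve as an oracle in place of its graph. For a finite sequence $\beta$, a computation $M^\beta$ halts only if $\beta$ answers all its queries.

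The *amalgamation* of an r.e. family of partial functions is the program which on input $x$ outputs the first value at $x$ found for any member. It computes $f$ if no member contradicts $f$ and the domains of the members cover $\omega$.

## 3 Summary of facts and previous results

- **(F1)** $A$ is high iff an $A$-recursive function dominates $REC$ (Martin, see [15, XI.1.3]) iff $REC\in EX[A]$ [1].
- **(F2)** If $EX[A]\subseteq EX[B]$ and $B$ is not high, then $A'\le_T B'$ [10, Theorem 9.1]. So a non-omniscient $EX$-degree has only countably many predecessors.
- **(F3)** For $A\le_T K$, $EX[A]\subseteq EX[B]$ iff a $B$-recursive function dominates $R_A$ [10, Theorem 9.4].
- **(F4)** $BC[A]=BC$ implies $A\le_T K$ [7]. Let $X$ be 1-generic. If $X\le_T A\oplus K$, then $BC[X]\subseteq BC[A]$. If $BC[A]\subseteq BC[X]$ and $REC\notin BC[X]$, then $A\le_T X\oplus K$. These two statements combine [10, Theorem 5.5] with the fact that finitely many queries to a 1-generic oracle suffice [7].
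- **(F5)** If $B$ is neither high nor DNR, then every total $B$-recursive function agrees infinitely often with some recursive function [8, Theorem 5.1].
- **(F6)** No 1-generic set is DNR [6]. If $V$ is 2-generic and a $V$-recursive function dominates $R\subseteq REC$, then a recursive function dominates $R$ [10, Lemma 9.8].
- **(F7)** There are a 1-generic $X$ and a 2-generic $V$ such that $X\le_T V\oplus K$ and $X\oplus K$ is a minimal cover of $K$ ([10, proof of Theorem 9.10], using [9]).

A routine coding reduces each $BC$-degree to a single class.

**Lemma 3.1** *There is a recursive function $N$ on pairs of binary strings of equal length such that, for*
$$L(X)=\{h\in REC_{0,1}:N(X\upharpoonright l,h\upharpoonright l)\text{ is an index of }h\text{ for almost all }l\},$$
*$L(X)\in BC[B]$ implies $BC[X]\subseteq BC[B]$.*

**Proof:** Let $M_0,M_1,\ldots$ list all oracle machines and put $h_{j,f}=0^j10^{f(0)}10^{f(1)}1\cdots$. On input $(\alpha,\sigma)$, decode from $\sigma$ a number $j$ and a finite sequence. Take the longest initial segment of this sequence on which $M_j^\alpha$ halts within $|\sigma|$ steps. If the result is $e$, output a program for $h_{j,\varphi_e}$. If any of this is impossible, output 0.

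If $M_j^X$ infers $f$, then $h_{j,f}\in L(X)$. So a learner for $L(X)$, composed with the coding for fixed $j$, infers all such $f$. ▮

## 4 Technical summary

**forcing** Section 5 gives a combinatorial criterion under which a generic list of programs is not omniscient. The main tool is a lemma which uses the recursion theorem to trade programs that run forever for programs that stop.

**anomalies** There is $B$ with $BC[B]=BC^1[B]=BC^2[B]=\cdots$ and $REC\notin BC[B]$ (Theorem 6.2).

**global structure** Some non-omniscient $BC$-degree has $2^{\aleph_0}$ predecessors. The $BC$-degrees do not embed into the $EX$-degrees (Theorem 7.3, Corollary 7.4).

**unions** A non-omniscient oracle can infer every finite union of classes from $BC$ (Corollary 7.5). However, $BC[A]$ is closed under union only if $A$ is omniscient (Theorem 7.6).

**degrees below $\mathbf{0}'$** For $A,B\le_T K$, $BC[A]\subseteq BC[B]$ iff $B$ is DNR or a $B$-recursive function dominates $R_A$. Such a $B$ is omniscient iff it is high or DNR. The same methods give a minimal $BC$-degree (Corollaries 8.5, 8.6).

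## 5 Forcing non-omniscient oracles

Our oracles will be lists of programs which predict functions. A condition consists of a finite list and of promises about later entries. To show that the oracle is not omniscient, we find finite sets of possible continuations so large that no promise of a given size excludes them all.

This use of compactness goes back to Miller's argument for eventually different forcing [11]. As in Monin and Patey [12], we handle noneffective constraints by quantifying over all constraints of a given size. The new difficulty is that a total program is correct only for a single function, so its correctness is not an open property.

**Definition 5.1** Every index $i$ is regarded as a *clock*, with value
$$t(i)=\sup\{t:\varphi_i(x)\downarrow=0\text{ for all }x<t\}\in\omega\cup\{\infty\}.$$
Define $t_j(i)$ in the same way from $\varphi_{i,j}$. The clock $i$ is *stopped* if $t(i)<\infty$ and $\varphi_i(t(i))\downarrow$.

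A *pool* is the range of a recursive function $r$ with $\varphi_{r(i)}=\varphi_i$ for all $i$. Every pool contains a clock of value $\infty$.

A *predictor* is a tuple $q=(\sigma_q,e_q,i_q,\alpha_q)$, where $\sigma_q,\alpha_q$ are binary strings, $e_q$ is an index and $i_q$ is a clock. Its *forecast* $\rho(q)$ is the longest binary initial segment, finite or infinite, of $\varphi_{e_q,t(i_q)}$. For $h\in2^\omega$ we say:

- $q$ *errs on* $h$ if $\sigma_q\preceq h$, $\sigma_q\preceq\rho(q)$ and $\rho(q)\not\preceq h$;
- $q$ is *complete for* $h$ if $\sigma_q\preceq\rho(q)=h$.

Fix a recursive set of predictors. A *block* is a finite sequence of predictors from this set. A *family* is a finite set of blocks.

**Definition 5.2** A *test* is a recursive predicate $\Lambda(\Gamma,\bar\rho,s)$. Here $\Gamma$ is a family, $\bar\rho$ assigns a finite binary string to each predictor in $\Gamma$, and $s\in\omega$. We require that $\Lambda$ stays true when the strings are replaced by initial segments.

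The family $\Gamma$ is *$\Lambda$-large* if there is $s$ such that $\Lambda(\Gamma,\bar\rho,s)$ holds whenever $\bar\rho(q)\preceq\rho(q)$ for all $q$.

**Definition 5.3** A *task* $(P,E)$ consists of a pool $P$ and a relation $E(\gamma,\tau)$ between blocks and binary strings, of one of two kinds.

- *First kind:* $E$ is r.e. and is preserved when $\tau$ is extended. A predictor is *tame* if its clock is stopped.
- *Second kind:* $E$ is $\Sigma_2$ and does not depend on $\tau$. A predictor is *tame* if its clock is stopped, or if its clock is in $P$ and its forecast is finite.

A *$\Lambda$-solution above $\tau$* is a pair $(\tau',\Gamma)$ such that $\tau'\succeq\tau$, $\Gamma$ is $\Lambda$-large, and $E(\gamma,\tau')$ for all $\gamma\in\Gamma$. It is *tame* if all its predictors are tame.

For a task of the first kind, the tame solutions can be enumerated uniformly in $\tau$ and the test.

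**Lemma 5.4** *Suppose that $(P,E)$ has no tame $\Lambda$-solution above $\tau$. Then there is a pool $P'\subseteq P$ such that $(P,E)$ has no $\Lambda$-solution above $\tau$ in which every predictor is tame or has its clock in $P'$.*

**Proof:** Let $r$ define $P$. Write $E(\gamma,\tau')$ as $(\exists y)E_0(\gamma,\tau',y)$, with $E_0$ recursive for the first kind and $\Pi_1$ for the second. We define a total recursive function $r'$. By the recursion theorem we may use $r'$ when describing the programs $r'(i)$.

A *candidate* consists of a string $\tau'\succeq\tau$, a family $\Gamma$, numbers $s$ and $y_\gamma$ for $\gamma\in\Gamma$, and one of the following for each predictor $q$ in $\Gamma$:

(a) a number $i$ with $i_q=r(r'(i))$;

(b) computations showing that $i_q$ is stopped;

(c) for the second kind only, a number $i$ with $i_q=r(i)$ and a finite string $\rho_q$.

At *step $j$* we assign strings $\bar\rho(q)$ as follows. In case (a), take the forecast computed with $t_j(i)$ in place of $t(i_q)$. In case (b), take $\rho(q)$. In case (c), take $\rho_q$. The candidate *holds at step $j$* if

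- $\Lambda(\Gamma,\bar\rho,s)$,
- $E_0(\gamma,\tau',y_\gamma)$ for all $\gamma\in\Gamma$, and
- $\rho(q)\preceq\rho_q$ for all $q$ in case (c).

Step $j$ is *passed* if no candidate with code at most $j$ holds at step $j$. Being passed is recursive for the first kind and r.e. for the second.

To compute $\varphi_{r'(i)}(x)$, go through $j=0,1,\ldots$. If $\varphi_{i,j}(x)$ is defined, output it. Otherwise proceed to $j+1$ as soon as step $j$ is seen to be passed. For the first kind, output 1 if step $j$ is not passed.

Suppose that $j$ is the least step which is not passed. Then $\varphi_{r'(i)}$ equals $\varphi_{i,j}$, extended by the value 1 for the first kind. So $t(r(r'(i)))=t_j(i)$. The predictors in case (a) are therefore tame, and step $j$ assigns them their true forecasts. A candidate which holds at step $j$ then gives a tame solution, contrary to the hypothesis.

Hence all steps are passed, and $\varphi_{r'(i)}=\varphi_i$ for all $i$. Let $P'$ be the range of $r\circ r'$. A solution as in the statement would give a candidate which holds at every step, and this is impossible. ▮

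**Definition 5.5** Let a collection of sets of predictors, called *bans*, be given. It contains $\emptyset$ and is closed under finite unions. A block is *legal for $(P,F)$*, where $P$ is a pool and $F$ a ban, if each of its predictors lies outside $F$ and has a clock which is stopped or in $P$.

A task $(P,E)$ is *feasible* if for every pool $P'\subseteq P$, every ban $F$ and every $g\in REC_{0,1}$ there is a block $\gamma$, legal for $(P',F)$, with $E(\gamma,g^{(m)})$ for almost all $m$.

The bans, together with uniformly recursive tests $\Lambda_0,\Lambda_1,\ldots$, form a *scheme* if the following hold.

**(S1)** For every ban $F$ and all sufficiently large $d$, each $\Lambda_d$-large family with finite forecasts contains a block which has no predictor in $F$.

**(S2)** Every feasible task has a tame $\Lambda_d$-solution above $\tau$, for all $d$ and $\tau$.

A *condition* is a triple $p=(\beta,P,F)$ of a block, called the *stem*, a pool and a ban. A block is *legal for $p$* if it is legal for $(P,F)$. The extensions $p'\le p$ are the conditions $(\beta\gamma,P',F')$ with $\gamma$ legal for $p$, $P'\subseteq P$ and $F'\supseteq F$.

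The bans need not be effective. So a recursive diagonalizing function cannot know which stems are legal. This is why the next proof uses (S2) twice, once for each kind of task.

**Lemma 5.6** *In a scheme, let $p$ be a condition and $M$ an oracle machine. Then some $p'=(\beta',P',F')\le p$ has one of the following properties.*

(i) *There are $g\in REC_{0,1}$ and $n$ such that $M^{\beta'\delta}(g\upharpoonright l)$ is not an index of $g$ for any $l\ge n$ and any $\delta$ legal for $p'$.*

(ii) *There is $f\in REC_{0,1}$ such that for every $p''=(\beta'',P'',F'')\le p'$ and every $n$ there are $l\ge n$ and $\delta$ legal for $p''$ such that $M^{\beta''\delta}(f\upharpoonright l)$ is an index of a function contradicting $f$.*

**Proof:** Let $p=(\beta,P,F)$ and assume that (i) and (ii) fail for all $p'\le p$.

*First part.* For a block $\gamma$ and a number $d$, let $E_{\gamma,d}(\delta,\tau)$ say that for some $l$ with $d\le l\le|\tau|$, the computation $M^{\beta\gamma\delta}(\tau\upharpoonright l)$ outputs an index of a function contradicting $\tau$. Then $(P,E_{\gamma,d})$ is a task of the first kind. Say that $\tau$ *serves* $(\gamma,d)$ if this task has a tame $\Lambda_d$-solution of the form $(\tau,\Delta)$. This relation is r.e.

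If $\gamma$ is legal for $p$, then the task is feasible. Indeed, let $P'$, $F'$ and $g$ be given. As (i) fails for $(\beta\gamma,P',F\cup F')$, there are a legal $\delta$ and $l\ge d$ such that $M^{\beta\gamma\delta}(g\upharpoonright l)$ is an index of $g$. Then $E_{\gamma,d}(\delta,g^{(m)})$ holds for all $m\ge l$. By (S2):

$(*)$ If $\gamma$ is legal for $p$, then for every $d$ every string has an extension which serves $(\gamma,d)$.

*Second part.* Choose $d_0$ for $F$ according to (S1). A *proposal* consists of a family $\Gamma$ whose clocks are stopped or in $P$, of $\bar\rho$ and $s$ with $\Lambda_{d_0}(\Gamma,\bar\rho,s)$, and of numbers $d_\gamma$ for $\gamma\in\Gamma$. The set of proposals is r.e.

We build $f$ by finite extensions, appending a 0 at every stage and treating each proposal when it is enumerated. To treat a proposal, search until one of the following happens.

(1) We see that $\rho(q)\not\preceq\bar\rho(q)$ for some $q$ in $\Gamma$. Then we do nothing.

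(2) We find an extension of the current string which serves $(\gamma,d_\gamma)$ for some $\gamma\in\Gamma$. Then we pass to this extension.

If (1) never happens, then $\Gamma$ is $\Lambda_{d_0}$-large and has finite forecasts. So it contains a block legal for $p$, and (2) happens by $(*)$. Hence $f\in REC_{0,1}$.

*Third part.* Let $E(\gamma)$ say that for some $d$ no initial segment of $f$ serves $(\gamma,d)$. Then $(P,E)$ is a task of the second kind. We check that it is feasible.

Let $P'$ and $F'$ be given. As (ii) fails for $(\beta,P',F\cup F')$, there are an extension $p''=(\beta\gamma,P'',F'')$ and a number $n$ for which no $l$ and $\delta$ as in (ii) exist for our $f$. Choose $d\ge n$ for $F''$ according to (S1). If an initial segment of $f$ served $(\gamma,d)$, the witnessing family would contain a block $\delta$ legal for $p''$, which is impossible. So $E(\gamma)$ holds, and $\gamma$ is legal for $(P',F')$.

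By (S2) there is a tame $\Lambda_{d_0}$-large family $\Gamma$ such that $E(\gamma)$ holds for each $\gamma\in\Gamma$, say with witness $d_\gamma$. With the true forecasts as $\bar\rho$, this gives a proposal. Its treatment can end neither by (1) nor by (2), a contradiction. ▮

**Theorem 5.7** *Given a scheme and countably many dense sets of conditions, there is a descending sequence of conditions which meets all these sets and has the following property: if the union $B$ of its stems is infinite, then $REC\notin BC[B]$.*

**Proof:** Alternate between meeting the dense sets and applying Lemma 5.6 to each machine $M$. In case (i), $M^B$ does not infer $g$. In case (ii), we add for every $n$ the requirement to append a block $\delta$ as in (ii) at some later step. Then $M^B$ makes infinitely many wrong guesses on $f$. ▮

## 6 When the anomaly hierarchy collapses

In this section we use the predictors with $\alpha_q$ empty. For $s\le\infty$, say that $h\in2^\omega$ *$(n,s)$-hits* $q$ if $q$ errs on $h$ and $\varphi_{e_q,s}$ contradicts $h$ at no more than $n$ arguments. We note three properties.

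- A hit remains a hit when $n$ is increased or $s$ is decreased.
- If $h$ does not $(n,\infty)$-hit $q$, then for some finite $s$ it does not $(n,s)$-hit $q$.
- If $s$ and $\rho(q)$ are finite, then whether $h$ $(n,s)$-hits $q$ depends only on $h\upharpoonright\max(s,|\rho(q)|)$.

The bans are the finite unions of sets of the forms
$$\{q:|\sigma_q|<k\}\qquad\text{and}\qquad F(h,n)=\{q:h\ (n,\infty)\text{-hits }q\},$$
where $h\in2^\omega$ is arbitrary.

For finite $H\subseteq REC_{0,1}$, the test $\Lambda[n,H,k,d]$ holds of $(\Gamma,\bar\rho,s)$ if the following is true when $\bar\rho$ is used in place of the forecasts:

> Every $q$ in $\Gamma$ has $|\sigma_q|\ge k$, and for all $h_1,\ldots,h_d\in2^\omega$ some block of $\Gamma$ has no predictor which is $(n,s)$-hit by a member of $H\cup\{h_1,\ldots,h_d\}$.

Let $\Lambda_d=\Lambda[d,\emptyset,d,d]$. Then (S1) is immediate, and the next lemma gives (S2). The idea is that a function which hits a predictor with infinite forecast must follow that forecast almost everywhere. It is then essentially known, and we can avoid it in advance.

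**Lemma 6.1** *A feasible task has a tame $\Lambda[n,H,k,d]$-solution above $\tau$, for all $n,H,k,d,\tau$.*

**Proof:** Fix the task $(P,E)$ and $n$. We use induction on $d$, for all $H,k,\tau$ at once. Suppose that the claim fails for $H,k,d,\tau$. Take $P'$ from Lemma 5.4 and let $g=\tau0^\omega$.

For each $\bar h=(h_1,\ldots,h_d)$, apply feasibility to $P'$, $g$ and the ban
$$\{q:|\sigma_q|<k\}\cup\bigcup\{F(h,n):h\in H\cup\{h_1,\ldots,h_d\}\}.$$
We obtain a block $\gamma$, and a finite $s$ such that none of these functions $(n,s)$-hits a predictor of $\gamma$. For the predictors with finite forecasts, this remains true on a neighborhood of $\bar h$. By compactness of $(2^\omega)^d$ there are a family $\Gamma_0$, a number $s_0$ and a string $\tau_0=g^{(m)}\succeq\tau$ such that:

(a) $E(\gamma,\tau_0)$ holds for all $\gamma\in\Gamma_0$.

(b) Every $q$ in $\Gamma_0$ has $|\sigma_q|\ge k$, has a clock which is stopped or in $P'$, and is not $(n,s_0)$-hit by a member of $H$.

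(c) For every $\bar h$ there is $\gamma\in\Gamma_0$ in which no predictor with finite forecast is $(n,s_0)$-hit by a member of $\bar h$.

If $d=0$, then $(\tau_0,\Gamma_0)$ already contradicts the choice of $P'$. So let $d>0$. Let $G$ be the set of infinite forecasts occurring in $\Gamma_0$. It is a finite subset of $REC_{0,1}$.

Put $l_0=0$. For $j=1,\ldots,n+1$ in turn, let
$$H_j=H\cup\{h\in2^\omega:h\text{ agrees with a member of }G\text{ on }[l_{j-1},\infty)\}.$$
This is a finite subset of $REC_{0,1}$. By the induction hypothesis there is a tame $\Lambda[n,H_j,k,d-1]$-solution $(\tau_j,\Gamma_j)$ above $\tau_{j-1}$. Let $s_j$ witness its largeness. Choose $l_j$ greater than $l_{j-1}$, $s_j$ and the lengths of all forecasts in $\Gamma_j$.

Let $\Gamma=\Gamma_0\cup\cdots\cup\Gamma_{n+1}$. Choose $s\ge s_0,\ldots,s_{n+1}$ so large that $\varphi_{e_q,s}$ is defined on $[0,l_{n+1})$ for each $q$ in $\Gamma_0$ with infinite forecast. We claim that $s$ witnesses that $\Gamma$ is $\Lambda[n,H,k,d]$-large.

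Given $\bar h$, take $\gamma$ as in (c). This block is as required unless some member of $\bar h$, say $h_1$, $(n,s)$-hits a predictor with infinite forecast $u\in G$. In that case $h_1$ and $u$ differ at no more than $n$ arguments below $l_{n+1}$. So they agree on one of the $n+1$ intervals $[l_{j-1},l_j)$, and $h_1$ agrees below $l_j$ with a member of $H_j$.

Some block of $\Gamma_j$ has no predictor which is $(n,s_j)$-hit by a member of $H_j\cup\{h_2,\ldots,h_d\}$. By the choice of $l_j$, none of its predictors is $(n,s_j)$-hit by $h_1$ either. Since $s\ge s_j$, this block is as required.

Thus $(\tau_{n+1},\Gamma)$ is a solution whose predictors are tame or have clocks in $P'$. This contradicts the choice of $P'$. ▮

**Theorem 6.2** *There is an oracle $B$ such that $BC^n[B]=BC[B]$ for all $n$ and $REC\notin BC[B]$.*

**Proof:** Let $\varphi_e\in REC_{0,1}$ and let a condition be given. Take a clock of value $\infty$ from its pool. Take $\sigma\preceq\varphi_e$ longer than all bounds $k$ in its ban, and incompatible with each function $h\ne\varphi_e$ mentioned in its ban. The resulting predictor with index $e$ is legal and complete for $\varphi_e$. Also, any set $F(h,n)$ can be added to a ban.

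So Theorem 5.7 gives an infinite list $B$ of predictors with $REC\notin BC[B]$ and the following properties.

(I) If $\varphi_e\in REC_{0,1}$, then some entry $q$ with $e_q=e$ is complete for $\varphi_e$.

(II) For all $h\in REC_{0,1}$ and all $n$, only finitely many entries are $(n,\infty)$-hit by $h$.

Now let $M^B$ witness $S\in BC^n[B]$. Use a bijective pairing with $\langle x,y\rangle\ge x$. For a partial function $\psi$, let $\hat\psi(\langle x,y\rangle)$ be 1 if $\psi(x)=y$, be 0 if $\psi(x)\downarrow\ne y$, and be undefined otherwise. Given $f\upharpoonright k$ and a finite function $D$, compute an index $e(k,D)$ of $\hat\psi$, where $\psi$ is $\varphi_{M^B(f\upharpoonright k)}$ overwritten by $D$.

On input $f\upharpoonright l$, the new learner computes $\tau=\hat f\upharpoonright l$. It considers those $q$ among the first $l$ entries of $B$ which have $e_q=e(k,D)$ for some $k\le l$ and some restriction $D$ of $f\upharpoonright l$ to at most $n$ arguments. It amalgamates those of their forecasts which satisfy $\sigma_q\preceq\tau\preceq\rho(q)$. The last condition is r.e. and is checked inside the output program.

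Let $f\in S$. Call $k$ *good* if the guess $M^B(f\upharpoonright k)$ is undefined or wrong on at most $n$ arguments. Almost all $k$ are good.

If $k$ is not good, fix $n+1$ arguments on which this guess fails. Every $D$ misses one of them. So for large $l$ no function $\varphi_{e(k,D)}$ extends $\tau$.

If $k$ is good, then $\varphi_{e(k,D)}$ contradicts $\hat f$ at no more than $2n$ arguments. By (II), only finitely many entries with such indices err on $\hat f$, taking all good $k$ together. For large $l$ their forecasts do not extend $\tau$.

Hence for large $l$ all amalgamated forecasts are initial segments of $\hat f$. Moreover, some $e(k,D)$ is an index of $\hat f$. By (I), $\hat f$ itself is eventually among the amalgamated forecasts. So almost all amalgamations compute $\hat f$, and they translate uniformly into programs for $f$. ▮

## 7 The BC-degrees and the EX-degrees are not isomorphic

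We now build one non-omniscient oracle which does the work of continuum many others. These others form a generic perfect set.

For a tuple $\bar C=(C_1,\ldots,C_d)$ of clopen subsets of $2^\omega$, let $\bar C^{j,\alpha}$ result from replacing $C_j$ by $C_j-[\alpha]$.

**Lemma 7.1** *There is a nonempty perfect set $T\subseteq2^\omega$ of 1-generic sets with the following property. For every $d$ and every nonempty arithmetical set $\mathcal N$ of $d$-tuples of clopen sets, there are $\bar C\in\mathcal N$ and clopen sets $D_j\supseteq C_j\cap T$ such that $\bar C^{j,\alpha}\notin\mathcal N$ whenever $[\alpha]\subseteq D_j$.*

**Proof:** At each step we have finitely many pairwise incomparable strings $\lambda$, and $T$ will be the intersection of the sets $\bigcup_\lambda[\lambda]$. At infinitely many steps we split each $\lambda$ into $\lambda0$ and $\lambda1$. For each r.e. set of strings, we use one step to extend every $\lambda$ so that it meets or avoids this set. It remains to describe the step for $\mathcal N$.

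Choose $\bar C\in\mathcal N$ and points $X_\lambda\in[\lambda]$ such that the number of pairs $(j,\lambda)$ with $X_\lambda\in C_j$ is as small as possible. Extend each $\lambda$ to $\lambda'\preceq X_\lambda$ such that $[\lambda']$ is contained in or disjoint from each $C_j$. Let $D_j$ be the union of those $[\lambda']$ which are contained in $C_j$.

Suppose that $[\alpha]\subseteq D_j$. Choose $\lambda$ such that $[\lambda']\subseteq C_j$ meets $[\alpha]$, and move $X_\lambda$ into $[\lambda']\cap[\alpha]$. This does not change the number of pairs for $\bar C$. For $\bar C^{j,\alpha}$ the number is smaller, so $\bar C^{j,\alpha}\notin\mathcal N$. ▮

Fix $T$, and recall $N$ and $L(X)$ from Lemma 3.1. In this section we use the predictors with $|\alpha_q|=|\sigma_q|$ and $e_q=N(\alpha_q,\sigma_q)$. Say that $q$ *belongs to* a clopen set $C$ if $[\alpha_q]\cap C\ne\emptyset$. The bans are the finite unions of sets of the following forms:

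(B1) $\{q:|\sigma_q|<k\}$;

(B2) $\{q:q\text{ errs on }h\}$, where $h\in2^\omega$;

(B3) $\{q:q\text{ belongs to }C\text{ and is complete for }h\}$, where $C$ is clopen and $h\notin L(X)$ for all $X\in C\cap T$.

A block is *safe for $(\bar h,\bar C)$* if, for each $j$, none of its predictors belonging to $C_j$ errs on $h_j$. The test $\Lambda[k,\bar C]$ holds of $(\Gamma,\bar\rho,s)$ if the following is true when $\bar\rho$ is used in place of the forecasts:

> Every $q$ in $\Gamma$ has $|\sigma_q|\ge k$, and for every $\bar h\in(2^\omega)^d$ some block of $\Gamma$ is safe for $(\bar h,\bar C)$.

Let $\Lambda_d=\Lambda[d,(2^\omega,\ldots,2^\omega)]$, with $d$ coordinates. A set of the form (B3) contains no predictor with finite forecast, so (S1) holds. The next lemma gives (S2).

**Lemma 7.2** *A feasible task has a tame $\Lambda[k,\bar C]$-solution above $\tau$, for all $k,\bar C,\tau$.*

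**Proof:** Fix the task $(P,E)$ and $d$. Let $\mathcal N$ be the set of $d$-tuples $\bar C$ for which the claim fails for some $k$ and $\tau$. This set is arithmetical. Suppose that it is nonempty.

Take $\bar C$ and the sets $D_j$ from Lemma 7.1. Let $k_0$ and $\tau$ witness $\bar C\in\mathcal N$. Take $P'$ from Lemma 5.4 for $\Lambda[k_0,\bar C]$ and $\tau$.

There is $g\in REC_{0,1}$ extending $\tau$ such that:

$(*)$ Whenever $[\alpha]\subseteq D_j$ and $k\in\omega$, there is a tame $\Lambda[k,\bar C^{j,\alpha}]$-solution $(\tau',\Gamma)$ with $\tau'\preceq g$.

Indeed, since $\bar C^{j,\alpha}\notin\mathcal N$, tame solutions exist above every string. For a task of the first kind, we go through the triples $(j,\alpha,k)$ and search each time for a tame solution above the current initial segment of $g$. We append a 0 at every stage. For a task of the second kind, $g=\tau0^\omega$ will do.

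**Claim** For every $\bar h\in(2^\omega)^d$ there is a block $\gamma$ such that:

(a) $E(\gamma,g^{(m)})$ holds for almost all $m$.

(b) Each predictor $q$ of $\gamma$ has $|\sigma_q|\ge k_0$, and is tame or has its clock in $P'$.

(c) For each $j$, no predictor of $\gamma$ belonging to $C_j$ errs on $h_j$ or is complete for $h_j$.

*Proof:* Suppose first that $h_j\notin L(X)$ for all $j$ and all $X\in C_j\cap T$. Then the sets (B1) for $k_0$, (B2) for each $h_j$ and (B3) for each $(h_j,C_j)$ together form a ban. Feasibility, applied to this ban, $P'$ and $g$, gives $\gamma$.

Otherwise there are $j$ and $X\in C_j\cap T$ with $h_j\in L(X)$. Choose $l_0$ such that $N(X\upharpoonright l,h_j\upharpoonright l)$ is an index of $h_j$ for all $l\ge l_0$. Since $h_j$ is recursive, the set
$$W=\{\eta:|\eta|\ge l_0\text{ and }\varphi_{N(\eta,\,h_j\upharpoonright|\eta|)}\text{ contradicts }h_j\}$$
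is r.e. It contains no initial segment of $X$. As $X$ is 1-generic and lies in $D_j$, there is $\alpha\preceq X$ such that $|\alpha|\ge l_0$, $[\alpha]\subseteq D_j$, and no extension of $\alpha$ is in $W$.

Apply $(*)$ with $k=\max(k_0,|\alpha|)$, and choose a block $\gamma$ of the solution which is safe for $(\bar h,\bar C^{j,\alpha})$. It satisfies (a) and (b), and all its forecasts are finite. For (c) it remains to consider a predictor $q$ of $\gamma$ which belongs to $C_j$ but not to $C_j-[\alpha]$. Then $[\alpha_q]$ meets $[\alpha]$ and $|\alpha_q|\ge|\alpha|$, so $\alpha\preceq\alpha_q$. If $q$ erred on $h_j$, then $\alpha_q$ would be in $W$. So (c) holds. $\Box$

Condition (c) implies that $\gamma$ is safe for $(\bar h',\bar C)$ for all $\bar h'$ in a neighborhood of $\bar h$. To see this, let $q$ belong to $C_j$. Then $\sigma_q\not\preceq h_j$, or $\sigma_q\not\preceq\rho(q)$, or $\rho(q)$ is a finite initial segment of $h_j$. Each alternative is an open condition on $h_j$.

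By compactness, finitely many blocks from the Claim form a $\Lambda[k_0,\bar C]$-large family $\Gamma$. For large $m$, the pair $(g^{(m)},\Gamma)$ is a solution above $\tau$. By (b), this contradicts the choice of $P'$. ▮

**Theorem 7.3** *There is an oracle $B$ with $REC\notin BC[B]$ and $BC[X]\subseteq BC[B]$ for all $X\in T$. The $BC$-degree of $B$ has $2^{\aleph_0}$ predecessors.*

**Proof:** The class $U=\bigcup_{X\in T}L(X)$ is countable, being a subset of $REC$. Let $h\in L(X)$ with $X\in T$, and let a condition be given. Consider the predictor with $\sigma_q=h\upharpoonright l$, $\alpha_q=X\upharpoonright l$ and a clock of value $\infty$ from the pool.

For large $l$ it is complete for $h$. It then also avoids the sets (B1) in the ban, the sets (B2) and (B3) for functions other than $h$, and the set (B2) for $h$. If the ban contains a set (B3) for $(h,C)$, then $X\notin C$, so for large $l$ the predictor does not belong to $C$. Hence it is legal for large $l$.

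By Theorem 5.7 there is an infinite list $B$ with $REC\notin BC[B]$ and the following properties.

(I) For each $h\in U$, some entry is complete for $h$.

(II) For each $h\in REC_{0,1}$, only finitely many entries err on $h$.

On input $\tau$, amalgamate the forecasts of those $q$ among the first $|\tau|$ entries which satisfy $\sigma_q\preceq\tau\preceq\rho(q)$. If $\tau$ is a long initial segment of $h\in REC_{0,1}$, then by (II) all these forecasts are initial segments of $h$. If $h\in U$, then by (I) one of them is $h$. So $U\in BC[B]$, and Lemma 3.1 gives $BC[X]\subseteq BC[B]$ for all $X\in T$.

In particular no $X\in T$ is omniscient. By (F4), each $BC$-degree contains only countably many members of $T$. So the members of $T$ represent $2^{\aleph_0}$ degrees. ▮

**Corollary 7.4** *There is no order embedding of the $BC$-degrees into the $EX$-degrees. In particular, the two structures are not isomorphic.*

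**Proof:** An embedding would send the degree of $B$ strictly below the image of the omniscient degree. Its image would be a non-omniscient $EX$-degree with uncountably many predecessors, contrary to (F2). ▮

For $EX$, the class $S_0\cup S_1$ already requires an omniscient oracle [10, Lemma 8.5]. This too fails for $BC$.

**Corollary 7.5** *For the oracle $B$ of Theorem 7.3, every finite union of classes from $BC$ is in $BC[B]$.*

**Proof:** Let the classes be inferred by machines $M_{j_1},\ldots,M_{j_n}$ which ignore their oracle. Given $f$ in the union, select forecasts as above for each of the codes $h_{j_1,f},\ldots,h_{j_n,f}$. Decode them and amalgamate the results. By (II), eventually all results are initial segments of $f$. One of the codes is in $U$, so by (I) one result is eventually $f$. ▮

In contrast to the anomaly hierarchy, this collapse cannot be extended to the learners which themselves use the oracle.

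**Theorem 7.6** *If $BC[A]$ is closed under union, then $REC\in BC[A]$.*

**Proof:** Let $S(j)$ be the class of all $f\in REC$ such that $M_j^A(f\upharpoonright l)$ is an index of $f$ for almost all $l$. Write $a\cdot f$ for $f$ preceded by the value $a$. The classes
$$\{\langle j,k\rangle\cdot f:j,k\in\omega,\ f\in S(j)\}\quad\text{and}\quad\{\langle j,k\rangle\cdot f:j,k\in\omega,\ f\in S(k)\}$$
are in $BC[A]$, by a delayed simulation as in Lemma 3.1. A learner for their union gives a recursive function $u$ with $S(u(j,k))\supseteq S(j)\cup S(k)$.

Let $M_{c(e)}$ always output $e$. By the recursion theorem there is a total recursive $v$ with $M_{v(e)}=M_{u(c(e),v(e+1))}$ for all $e$. Then $S(v(0))\supseteq S(v(1))\supseteq\cdots$, and $\varphi_e\in S(v(e))$ whenever $\varphi_e$ is total. So $S(v(0))=REC$. ▮

## 8 The BC-degrees below $\mathbf{0}'$

We first give a short proof of a strengthening of the theorem from [7] that there is a low omniscient oracle. Low DNR sets exist by the Low Basis Theorem.

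**Theorem 8.1** *If $B\le_T K$ is DNR, then $REC\in BC[B]$.*

**Proof:** Let $\Phi^B$ witness that $B$ is DNR. Let $\psi(i,e)$ be the least $m$ such that $\varphi_i$ and $\varphi_e$ are defined on $[0,m]$ and differ at $m$. This is a partial recursive function.

Compute an index $y(i,e)$ of $\Phi^{B_{\psi(i,e)}}$, which is nowhere defined if $\psi(i,e)$ diverges. Let $v(i,e)$ be the use of $\Phi^B(y(i,e))$. If $\psi(i,e)=m$, then $B_m\upharpoonright v(i,e)\ne B\upharpoonright v(i,e)$. Otherwise we would have $\Phi^B(y)=\varphi_y(y)$ for $y=y(i,e)$.

Say that $e$ is *allowed at $m$* if $B_m\upharpoonright v(i,e)=B\upharpoonright v(i,e)$ for all $i<e$. On input $\tau$, amalgamate the strings $\varphi_e\upharpoonright(x+1)$ such that $e\le|\tau|\le x$, $\varphi_e$ is defined on $[0,x]$ and extends $\tau$, and $e$ is allowed at every $m\in[|\tau|,x]$. This needs only a finite part of $B$, which the learner computes and writes into the program.

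Let $i$ be the least index of $f\in REC$, and let $\tau\preceq f$ be long. No $e<i$ contributes a string. If a string contributed by $e>i$ contradicted $f$, then $\psi(i,e)$ would lie in $[|\tau|,x]$, but $e$ is not allowed at $\psi(i,e)$. Finally, $i$ is allowed at all large $m$. So the amalgamation computes $f$. ▮

For the oracles which are not DNR we need a guessing lemma. The selection argument in its proof is due to Bartoszyński [3].

**Lemma 8.2** *Let $B$ be neither high nor DNR. Let $w$ be a total $B$-recursive function from numbers to binary strings. Let $R$ be a set of nondecreasing recursive functions which no $B$-recursive function dominates. Then there are $h\in R$ and a recursive sequence of strings $v_n$ such that, for $x_0=0$ and $x_{n+1}=\max(h(x_n),x_n+1)$, we have $|v_n|<x_{n+1}-x_n$ for all $n$ and $v_n=w(x_n+1)$ for infinitely many $n$.*

**Proof:** Let $G\le_T B$ be nondecreasing with $G(x)>x+|w(x)|$. Choose $h\in R$ not dominated by $G\circ G$.

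The set $I=\{n:G(x_n+1)\le x_{n+1}\}$ is infinite. Otherwise, for large $n$ and $x\in(x_n,x_{n+1}]$ we would have
$$h(x)\le x_{n+2}<G(x_{n+1}+1)\le G(G(x_n+1))\le G(G(x)).$$

Let $u(m)$ list the pairs $(n,w(x_n+1))$ for the first $m+1$ elements $n\ge m$ of $I$. By (F5), some recursive $u'$ agrees with $u$ infinitely often.

At step $m$, check whether $u'(m)$ lists $m+1$ pairs $(n,v)$ with distinct $n\ge m$ and $|v|<x_{n+1}-x_n$. If so, choose a pair whose $n$ was not chosen at an earlier step, and put $v_n=v$. If $v_m$ is undefined after step $m$, let it be empty. Each $m$ with $u'(m)=u(m)$ yields a new $n$ with $v_n=w(x_n+1)$. ▮

The next proof adapts the separating class and the common-prefix approximation from [10, Section 6].

**Theorem 8.3** *Let $A\le_T K$, and let $B$ be any oracle which is not DNR. The following are equivalent:*

(1) $BC[A]\subseteq BC[B]$;

(2) $EX[A]\subseteq BC[B]$;

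(3) *some $B$-recursive function dominates $R_A$.*

**Proof:** If $B$ is high, all three statements hold by (F1). So assume that $B$ is not high. $(1\Rightarrow2)$ is clear.

$(2\Rightarrow3)$ Let
$$S=S_1\cup\{f\in S_0:\text{for each }x,\ f\text{ has a 1 in }[x,c_A(x)+1]\}.$$
Then $S\in EX[A]$. The learner outputs the index coded at the beginning of $f$ until one of these intervals is seen to contain no 1. From then on it runs a learner for $S_1$.

Let $M^B$ $BC$-infer $S$. As it infers $S_1$, for each string $\sigma$ we can find $B$-recursively an extension $\sigma0^m1$ which contradicts one of the guesses $M^B(\sigma0^l)$, $l\le m$. Doing this successively for all strings of length $x$, we obtain a single string $w(x)$ with the following property. For each $\sigma\in\{0,1\}^x$, some guess on an initial segment of $\sigma w(x)$ of length at least $x$ contradicts $\sigma w(x)$.

Suppose that (3) fails. Since $c_A$ is nondecreasing, Lemma 8.2 applies to the set $R$ of nondecreasing members of $R_A$. Define $f_0\in REC_{0,1}$ by writing each $v_n$ from position $x_n+1$ on, with 1s at all other positions. Then $M^B$ infers no binary finite variant of $f_0$.

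We have $f_0(x_n)=1$ for all $n$. The least $x_n\ge x$ is at most $\max(h(x),x)\le c_A(x)$. By the recursion theorem, some $\varphi_e$ results from $f_0$ by replacing the first $e+2$ values by $1^e01$. This function is in $S$, a contradiction.

$(3\Rightarrow1)$ Let $g\le_T B$ dominate $R_A$, with $g(x)\ge x$. Let $\eta_x$ be the longest common initial segment of the strings $A_s\upharpoonright x$ for $x\le s\le g(x)$. Each initial segment of $A$ is an initial segment of almost all $\eta_x$.

Let $W$ be an r.e. set of strings containing no initial segment of $A$. We claim that only finitely many $\eta_x$ have an initial segment in $W$.

Suppose not. Then $B$ computes, for each $x$, a stage by which this is seen for some $\eta_y$ with $y\ge x$. As $B$ is not high, there is a nondecreasing recursive function $t$ such that $\eta_y$ has an initial segment in $W_{t(y)}$ for infinitely many $y$. Here $W_t$ is the part of $W$ enumerated by stage $t$. Let $h(y)$ be the least $s\ge y$ such that $A_s\upharpoonright y$ has no initial segment in $W_{t(y)}$. Then $h\in R_A$ and $h(y)>g(y)$ infinitely often. This contradiction proves the claim.

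On input $\tau$, amalgamate those functions $\varphi_{N(\alpha,\tau\upharpoonright|\alpha|)}$ which extend $\tau$, where $\alpha\preceq\eta_x$ for some $x\le|\tau|$. Let $f\in L(A)$, and let the guesses $N(A\upharpoonright l,f\upharpoonright l)$ be correct for $l\ge l_0$. Apply the claim to
$$W=\{\alpha:|\alpha|\ge l_0\text{ and }\varphi_{N(\alpha,f\upharpoonright|\alpha|)}\text{ contradicts }f\}.$$
It shows that only finitely many of the functions ever considered contradict $f$. These do not extend long strings $\tau\preceq f$. Moreover, $\alpha=A\upharpoonright l_0$ eventually contributes $f$ itself. So $L(A)\in BC[B]$, and Lemma 3.1 gives (1). ▮

**Theorem 8.4** *If $BC^1\subseteq BC[B]$, then $B$ is high or DNR.*

**Proof:** Take uniformly recursive sets $Z_j$ such that $Z_j$ is infinite iff $\varphi_j$ is total. Call $f$ *$j$-sparse* if $Z_j$ meets $(y,y']$ whenever $y$ is sufficiently large, $y<y'$ and $f(y)=f(y')=1$. Let
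$$S=\{j\cdot f:Z_j\text{ finite},\ f\in S_1\}\cup\{j\cdot f:Z_j\text{ infinite},\ f\in S_0\text{ is }j\text{-sparse}\}.$$

On input $j\cdot\sigma$ with $1^e0\preceq\sigma$, guess $j\cdot\psi$, where $\psi$ extends $\sigma$ as follows. For $y\ge|\sigma|$ let $\psi(y)=0$ if $Z_j$ misses $(|\sigma|,y]$, and let $\psi(y)=\varphi_e(y)$ otherwise. On the first part of $S$ these guesses are eventually correct. On the second part they eventually have at most one error. So $S\in BC^1$.

Suppose that $M^B$ $BC$-infers $S$ and that $B$ is neither high nor DNR. Let $Q$ be the set of $j$ such that for each $\sigma$ there are $l\le m$ for which the guess $M^B(j\cdot\sigma0^l)$ contradicts $j\cdot\sigma0^m1$. Then $Q$ is $\Pi_2$ in $B$ and contains every $j$ with $\varphi_j$ not total. If it contained no other $j$, the index set of the total functions would be recursive in $B'$, and $B$ would be high. So fix $j\in Q$ with $Z_j$ infinite.

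Call a string $v$ *sparse at $x$* if $Z_j$ meets $(y,y']$ whenever $y<y'$, $y'\ge x$, and $1^xv$ has 1s at $y$ and $y'$. Construct $w(x)$ as in the previous proof, for the inputs beginning with $j$. By inserting enough 0s before each piece $0^m1$ is chosen, we make $w(x)$ sparse at $x$.

Apply Lemma 8.2 to the set of all nondecreasing recursive functions. Define $f_0$ by writing $v_n$ from position $x_n+1$ on if $v_n$ is sparse at $x_n+1$, with 0s at all other positions. Then $f_0$ is $j$-sparse, and $M^B$ fails on $j\cdot f$ for each binary finite variant $f$ of $f_0$. By the recursion theorem one of these variants is in $S_0$, a contradiction. ▮

Theorems 8.1, 8.3 and 8.4, together with (F1) and (F3), give the characterization.

**Corollary 8.5** *Let $A,B\le_T K$.*

(1) *$BC[A]\subseteq BC[B]$ iff $B$ is DNR or some $B$-recursive function dominates $R_A$. Equivalently, $B$ is DNR or $EX[A]\subseteq EX[B]$.*

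(2) *$REC\in BC[B]$ iff $BC^1[B]=BC[B]$ iff $B$ is high or DNR.*

In particular, the oracle of Theorem 6.2 cannot be recursive in $K$. Theorem 8.3 also supplies the step needed to transfer the minimal degree of [10, Theorem 9.10] from $EX$ to $BC$.

**Corollary 8.6** *There is a minimal $BC$-degree.*

**Proof:** Take $X$ and $V$ from (F7). By (F6), $V$ is neither high nor DNR, so it is not omniscient by Theorem 8.4. By (F4), $BC\ne BC[X]\subseteq BC[V]$.

Suppose that $BC[A]\subseteq BC[X]$. Then $A\le_T X\oplus K$ by (F4).

If $A\not\le_T K$, then $X\le_T A\oplus K$ by minimality, and $BC[A]=BC[X]$ by (F4).

If $A\le_T K$, then a $V$-recursive function dominates $R_A$ by Theorem 8.3. By (F6), so does a recursive function. Applying Theorem 8.3 to the empty oracle gives $BC[A]=BC$. ▮

## 9 Conclusion and Open Problems

Below $\mathbf{0}'$, the $BC$-degrees arise from the $EX$-degrees by merging the DNR oracles into the top degree. Globally the two theories are different. An oracle can simulate continuum many mutually inequivalent oracles, or remove every bounded number of anomalies, and still fail to infer all recursive functions.

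Our proof that the two structures are not isomorphic counts predecessors. We do not know whether a first order sentence distinguishes them, or whether a single non-omniscient $BC$-degree can contain uncountably many sets.

Two questions on hierarchies also remain. Does $BC^1[A]=BC[A]$ always imply $BC^n[A]=BC[A]$ for all $n$? If $REC$ is the union of two classes from $BC[A]$, must $A$ be omniscient?
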